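# A short proof of the error bounds for distributed spectral algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Zhou established error bounds and optimal learning rates for divide-and-conquer regression with general spectral filters. We give a short, self-contained proof of a slightly stronger form of their theorem. The idea is to shift the empirical integral operator by an amount that depends on the sample, so that it dominates half of the population operator for every sample. One computation then covers all regularity exponents $r\ge 1/2$, and it remains only to estimate the sixth moment of one random variable per machine. The proof needs no concentration inequality, no second order decomposition, and no Cordes or Löwner–Heinz inequality.

Keywords: distributed learning, spectral algorithm, integral operator, random shift

## 1. Introduction

A data set that is too large for one machine can be split into blocks. An estimator is computed on each block, and the results are averaged. For kernel regularized least squares, this procedure keeps the optimal learning rate as long as the blocks are large enough [9, 14]. Guo, Lin and Zhou [6] proved the same for the whole family of spectral algorithms. Their theorem is the subject of this paper.

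Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Put $K_x=K(\cdot,x)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. A sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathbf R$, with $|y|\le M$ almost surely. The aim is to estimate $f_\rho(x)=E[y\,|\,x]$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$, where $\rho_X$ is the marginal distribution of $x$.

The integral operator (on $\mathcal H_K$ or $L^2_{\rho_X}$) and its empirical version (on $\mathcal H_K$) are

$$L_Kf=\int_{\mathcal X} f(x)K_x\,d\rho_X,\qquad L_{K,D}f=\frac1{|D|}\sum_{(x,y)\in D}f(x)K_x .$$

A spectral algorithm inverts $L_{K,D}$ approximately by means of a filter function $g_\lambda$:

$$f_{D,\lambda}=g_\lambda(L_{K,D})\frac1{|D|}\sum_{(x,y)\in D}yK_x. \tag{1}$$

For a fixed partition of the sample into nonempty blocks $D_1,\dots,D_m$, the distributed version is

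$$\overline f_{D,\lambda}=\sum_{j=1}^m w_jf_{D_j,\lambda},\qquad w_j=\frac{|D_j|}{N}. \tag{2}$$

The difficulty in analyzing (2) is that the algorithm uses $L_{K,D_j}$, while the error and the regularity of $f_\rho$ are measured through $L_K$. The usual approach compares the two operators after adding $\lambda I$ to both. Our purpose is to show that the analysis becomes short if we add a suitable random multiple $\mu I$ instead, with $\mu\ge\lambda$. The algorithm is unchanged, since $\mu$ appears only in the proof.

## 2. Main results

### 2.1. Filter functions and regularity

The hypotheses are those of [6].

**Definition 1.** Borel functions $g_\lambda:[0,\kappa^2]\to\mathbf R$, $0<\lambda\le\kappa^2$, form a filter with qualification $\nu_g\ge1/2$ if there are constants $b$ and $\gamma_\nu$, independent of $\lambda$, such that for $0<\sigma\le\kappa^2$,

$$|g_\lambda(\sigma)|\le b/\lambda,\qquad |\sigma g_\lambda(\sigma)|\le b, \tag{3}$$

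$$|1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\le\gamma_\nu\lambda^\nu\qquad(0<\nu\le\nu_g). \tag{4}$$

Tikhonov regularization, $g_\lambda(\sigma)=(\sigma+\lambda)^{-1}$, has qualification $1$. Spectral cut-off, $g_\lambda(\sigma)=\sigma^{-1}\mathbf 1_{\{\sigma\ge\lambda\}}$, has infinite qualification. The sum in (1) is orthogonal to the null space of $L_{K,D}$, so we may set $g_\lambda(0)=0$.

Throughout, $0<\lambda\le\kappa^2$ and

$$f_\rho=L_K^ru_\rho\quad\text{with } u_\rho\in L^2_{\rho_X}\text{ and } 1/2\le r\le\nu_g. \tag{5}$$

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $\kappa$, $M$, $b$, $r$, $\gamma_r$ and $\|u_\rho\|_\rho$.

### 2.2. Error bounds and optimal rates

Let $\mathcal N(\lambda)=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big)$ be the effective dimension, and put

$$\mathcal B_{n,\lambda}=\frac{2\kappa}{\sqrt n}\left\{\frac{\kappa}{\sqrt{n\lambda}}+\sqrt{\mathcal N(\lambda)}\right\},\qquad \mathcal A_{n,\lambda}=1+\frac{\mathcal B_{n,\lambda}^2}{\lambda},\qquad p=\min\{2r-1,2\}. \tag{6}$$

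We abbreviate $\mathcal B_j=\mathcal B_{|D_j|,\lambda}$ and $\mathcal A_j=\mathcal A_{|D_j|,\lambda}$.

**Theorem 1.** *Under (5), for all block sizes and all $0<\lambda\le\kappa^2$,*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim\sum_{j=1}^m w_j\left\{\mathcal A_j\frac{\mathcal N(\lambda)}N+\lambda^{2r}+(\lambda\mathcal A_j)^p\,\mathcal B_j^2\right\}. \tag{7}$$

*In particular, if $r\le3/2$, then*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim\sum_{j=1}^m w_j\mathcal A_j^{\max\{2,2r\}}\left(w_j\mathcal B_j^2+\lambda^{2r}\right), \tag{8}$$

*and if $r>3/2$, then*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim\sum_{j=1}^m w_j\mathcal A_j^{3}\left(w_j\mathcal B_j^2+\frac\lambda N+\lambda^{2r}+\lambda^2\mathcal B_j^2+\frac{\lambda^3}{|D_j|}\right). \tag{9}$$

Bounds (8) and (9) are exactly the main theorem of [6] (theorem 1 there). Bound (7) lowers some powers of $\mathcal A_j$ and omits the terms $\lambda/N$ and $\lambda^3/|D_j|$. Its proof uses $|y|\le M$ only through $\mathrm{Var}(y\,|\,x)\le M^2$.

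Learning rates follow from the capacity condition

$$\mathcal N(\lambda)\le C_0\lambda^{-\beta}\quad\text{for all }\lambda>0,\qquad\text{where }0<\beta\le1. \tag{10}$$

When (10) is assumed, implied constants may also depend on $C_0$.

**Corollary 1** ([6, corollary 1]). *Assume (5) and (10). If the blocks have equal size, $\lambda=N^{-1/(2r+\beta)}$ and*

$$m\le N^{\min\{2r-1,\,2\}/(2r+\beta)}, \tag{11}$$

*then $E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim N^{-2r/(2r+\beta)}$.*

The method also gives a confidence bound for a single machine. It is not needed for theorem 1.

**Theorem 2.** *Assume (5) and let $0<\delta<1$. With confidence at least $1-\delta$,*

$$\|f_{D,\lambda}-f_\rho\|_\rho\lesssim\lambda^r+\mathcal A_{N,\lambda}\mathcal B_{N,\lambda}\log^3(6/\delta). \tag{12}$$

*Under (10) and with $\lambda=N^{-1/(2r+\beta)}$, the right side is $\lesssim N^{-r/(2r+\beta)}\log^3(6/\delta)$.*

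Together with the case $m=1$ of corollary 1, this implies [6, theorem 2].

## 3. Related work and discussion

Spectral algorithms were analyzed as learning methods in [2], and the minimax benchmark comes from [4]. The proof of (8) and (9) in [6] begins with the second order decomposition of inverse operators from [9]. It combines this with three concentration bounds, the Cordes inequality $\|A^sB^s\|\le\|AB\|^s$ for $0\le s\le1$, and a Lipschitz bound for operator powers. It proves a single-machine theorem first, then treats the ranges $r\le3/2$, $3/2<r\le5/2$ and $r>5/2$ separately, integrating tail bounds in each.

Two other analyses cover general filters in the distributed setting. Mücke and Blanchard [12] independently obtained optimal rates, for a scale of norms and for higher moments, using concentration estimates and Rosenthal's inequality. Lin and Cevher [8] also treat $r<1/2$ and allow more machines for some $r$. They rely on operator concentration, assume (10) and qualification at least $\max\{r,1\}$, and separate $r\le1$ from $r>1$. For gradient descent, operator concentration is used in [10] to relax the restriction on $m$. We do not recover these extensions or improve (11).

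Elementary proofs are known for particular filters. Mourtada and Rosasco [11] analyze ridge regression through exchangeability and the Sherman–Morrison formula. Sun and Wu [13] use leave-one-out estimates to obtain capacity independent rates for distributed ridge regression and its bias corrected version. Both arguments depend on the special form of those estimators.

The proof below applies to every filter in definition 1 and uses only basic Hilbert space theory and Hölder's inequality. Proposition 1 replaces the second order decomposition and both inequalities for operator powers. Of the case analysis in $r$, only the scalar inequality (16) remains. The probabilistic estimate is the direct expansion of a sixth power.

Several ingredients are borrowed.

- The weighted deviation $Z$ in (13), and the bounds on its summands, are standard in the integral operator approach [4, 6, 9].
- Comparisons like (14), with shift $\lambda$ and on an event of high probability, are used in [3, 5]. The closest precedent for our shift is the *deterministic* pseudo regularization parameter of [8].
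- The eigenvector argument for (15) adapts the classical proof that Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm; see [1, 7].
- Separating noise from bias given the inputs, and computing the variance as a trace, are standard; see [8, 11–13].
- Lemma 1 is the familiar expansion behind Rosenthal-type inequalities with even exponents.

What we have not found in earlier work is the choice of the shift as a function of the sample, and its use in the single bound (15) for all powers.

## 4. A random shift for bounding norms

In this section and the next, $D$ is a single sample of size $n$. All operators act on $\mathcal H_K$. Write

$$T=L_K,\qquad S=L_{K,D},\qquad T_t=T+tI,\qquad S_t=S+tI.$$

Then $0\le S,T\le\kappa^2I$, the operator $S$ has finite rank, and $\|f\|_\rho=\|T^{1/2}f\|_K$ for $f\in\mathcal H_K$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, define

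$$Z=\|T_\lambda^{-1/2}(S-T)\|_{HS},\qquad \mu=\min\{\lambda+Z^2,\ \kappa^2\}. \tag{13}$$

Both quantities depend only on the inputs, and $\lambda\le\mu\le\kappa^2$.

**Proposition 1.** *For every sample and every $s\ge0$,*

$$\|T^{1/2}S_\mu^{-1/2}\|\le\|T_\lambda^{1/2}S_\mu^{-1/2}\|\le\sqrt2, \tag{14}$$

$$\|S_\mu^{-s}T_\mu^{s}\|\le1+\Lambda Z\sqrt{2/\mu},\qquad\text{where }\Lambda=\max\{1,s\}\left(2\kappa^2/\mu\right)^{\max\{s-1,0\}}. \tag{15}$$

**Proof.** For (14) it suffices to show $T_\lambda\le2S_\mu$. If $\mu=\kappa^2$, this follows from $T_\lambda\le2\kappa^2I$. Otherwise $\mu=\lambda+Z^2$. For $f\in\mathcal H_K$,

$$\begin{aligned}\langle T_\lambda f,f\rangle_K&=\langle S_\lambda f,f\rangle_K+\langle T_\lambda^{-1/2}(T-S)f,\,T_\lambda^{1/2}f\rangle_K\\&\le\langle S_\lambda f,f\rangle_K+\tfrac12Z^2\|f\|_K^2+\tfrac12\langle T_\lambda f,f\rangle_K .\end{aligned}$$

Hence $T_\lambda\le2S_\lambda+Z^2I\le2S_\mu$.

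For (15), we start from

$$|t^s-1|\le\Lambda|t-1|\qquad(0<t\le2\kappa^2/\mu). \tag{16}$$

This holds for $s\le1$ because $t^s$ lies between $t$ and $1$, and for $s>1$ by the mean value theorem.

Let $S_\mu e=ae$ with $\|e\|_K=1$. Since $a\ge\mu$, the self-adjoint operator $T_\mu/a$ has its spectrum in $(0,2\kappa^2/\mu]$. By (16) and the spectral theorem,

$$\|(T_\mu^sS_\mu^{-s}-I)e\|_K=\|((T_\mu/a)^s-I)e\|_K\le\Lambda\|(T_\mu/a-I)e\|_K=\Lambda\|(T-S)S_\mu^{-1}e\|_K .$$

Square this and sum over an orthonormal eigenbasis of $S$. Using (14), we get

$$\|T_\mu^sS_\mu^{-s}-I\|_{HS}\le\Lambda\,\|(T-S)T_\lambda^{-1/2}\|_{HS}\,\|T_\lambda^{1/2}S_\mu^{-1/2}\|\,\|S_\mu^{-1/2}\|\le\Lambda Z\sqrt{2/\mu}.$$

The operator norm is at most the Hilbert–Schmidt norm, so (15) follows on taking adjoints. □

The size of the shift is controlled by the next lemma. Theorem 1 uses only the case $k=6$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a real separable Hilbert space, with $\|\xi_i\|\le B$ almost surely and $\sum_iE\|\xi_i\|^2\le B^2$. Then $E\|\sum_i\xi_i\|^k\le k!\,B^k$ for every even $k\ge2$.*

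**Proof.** Expand

$$\Big\|\sum_i\xi_i\Big\|^k=\sum_{i_1,\dots,i_k}\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{k-1}},\xi_{i_k}\rangle .$$

A term in which some index occurs exactly once has mean zero. Group the other terms by the partition $\pi$ of $\{1,\dots,k\}$ that records which indices coincide. Every part $P\in\pi$ has $|P|\ge2$. By the Cauchy–Schwarz inequality and independence, each group has mean at most

$$\prod_{P\in\pi}\sum_iE\|\xi_i\|^{|P|}\le\prod_{P\in\pi}B^{|P|}=B^k.$$

There are at most $k!$ partitions, since each is the set of orbits of some permutation. □

To apply the lemma, note that $v_x=T_\lambda^{-1/2}K_x$ satisfies

$$\|v_x\|_K\le\kappa/\sqrt\lambda,\qquad E\|v_x\|_K^2=\mathrm{Tr}(T_\lambda^{-1}T)=\mathcal N(\lambda). \tag{17}$$

The rank one operator $\zeta_i=n^{-1}\langle\cdot,K_{x_i}\rangle_K\,v_{x_i}$ has $\|\zeta_i\|_{HS}\le\kappa\|v_{x_i}\|_K/n$. With $\xi_i=\zeta_i-E\zeta_i$, we have $\sum_i\xi_i=T_\lambda^{-1/2}(S-T)$ and

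$$\|\xi_i\|_{HS}\le\frac{2\kappa^2}{n\sqrt\lambda}\le\mathcal B_{n,\lambda},\qquad\sum_iE\|\xi_i\|_{HS}^2\le\frac{\kappa^2\mathcal N(\lambda)}n\le\mathcal B_{n,\lambda}^2 .$$

Therefore

$$EZ^k\le k!\,\mathcal B_{n,\lambda}^k\qquad(k\text{ even}). \tag{18}$$

## 5. Deriving error bounds on one machine

Put $s=r-1/2$. We first recall the usual form of (5) in $\mathcal H_K$. Let $J:\mathcal H_K\to L^2_{\rho_X}$ be the inclusion, with polar decomposition $J=UT^{1/2}$. On $L^2_{\rho_X}$ we have $L_K=JJ^*$, so $L_K^r=UT^rU^*=JT^sU^*$. After changing $f_\rho$ on a null set, we thus have $f_\rho=T^sh$, where $h=U^*u_\rho$ and $\|h\|_K\le\|u_\rho\|_\rho$.

By (1), the error splits into a noise term and a bias term:

$$f_{D,\lambda}-f_\rho=g_\lambda(S)\Delta-Rf_\rho,\qquad \Delta=\frac1n\sum_{i=1}^n(y_i-f_\rho(x_i))K_{x_i},\qquad R=I-Sg_\lambda(S). \tag{19}$$

Since $\mu\ge\lambda$, conditions (3) and (4) give, for $0\le\sigma\le\kappa^2$,

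$$(\sigma+\mu)|g_\lambda(\sigma)|\le\frac{2b\mu}\lambda,\qquad(\sigma+\mu)^r|1-\sigma g_\lambda(\sigma)|\le2^r(\gamma_r+1+b)\mu^r. \tag{20}$$

The second bound uses $(\sigma+\mu)^r\le2^r(\sigma^r+\mu^r)$. Let $E^*$ denote conditional expectation given the inputs.

**Proposition 2.** *Under (5), almost surely,*

$$E^*\|g_\lambda(S)\Delta\|_\rho^2\le4b^2M^2\,\frac\mu\lambda\,\frac{\mathcal N(\lambda)}n, \tag{21}$$

$$\|Rf_\rho\|_\rho\lesssim\lambda^r+\mu^{p/2}Z. \tag{22}$$

**Proof.** Given the inputs, the variables $y_i-f_\rho(x_i)$ are independent and centered, with variance at most $M^2$. Hence

$$E^*\|g_\lambda(S)\Delta\|_\rho^2\le\frac{M^2}{n^2}\sum_i\|T^{1/2}g_\lambda(S)K_{x_i}\|_K^2=\frac{M^2}n\|T^{1/2}g_\lambda(S)S^{1/2}\|_{HS}^2 .$$

By (14), (3) and (20), the last squared norm is at most

$$\|T^{1/2}T_\lambda^{-1/2}\|_{HS}^2\,\|T_\lambda^{1/2}S_\mu^{-1/2}\|^2\,\|S_\mu^{1/2}g_\lambda(S)S^{1/2}\|^2\le\mathcal N(\lambda)\cdot2\cdot\frac{2b^2\mu}\lambda .$$

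This proves (21).

Since $R$ commutes with $S$ and $r=s+1/2$,

$$T^{1/2}Rf_\rho=\big(T^{1/2}S_\mu^{-1/2}\big)\big(S_\mu^rR\big)\big(S_\mu^{-s}T_\mu^s\big)\big(T_\mu^{-s}T^sh\big).$$

The first three factors are bounded by (14), (20) and (15), and the last has norm at most $\|u_\rho\|_\rho$. As $s-\max\{s-1,0\}=p/2$, we obtain

$$\|Rf_\rho\|_\rho\lesssim\mu^r+\Lambda\mu^sZ\lesssim\mu^r+\mu^{p/2}Z.$$

If $Z^2\le\lambda$, then $\mu^r\le(2\lambda)^r$. Otherwise $\mu\le2Z^2$, and $\mu^r\le\sqrt2\,\mu^sZ\lesssim\mu^{p/2}Z$ because $\mu\le\kappa^2$ and $s\ge p/2$. This proves (22). □

For the learning rates we record a direct consequence of (6) and (10):

$$\mathcal B_{n,\lambda}^2\le8\kappa^2(\kappa^2+C_0)\frac{\lambda^{-\beta}}n\qquad\text{if }1/n\le\lambda\le1. \tag{23}$$

A reader interested only in theorem 1 may now pass to section 6.

**Proof of theorem 2.** Take $n=N$, and write $\mathcal B=\mathcal B_{N,\lambda}$ and $W=(\kappa/M)\|T_\lambda^{-1/2}\Delta\|_K$. By (17), lemma 1 applies with $B=\mathcal B$ to the vectors $\kappa(y_i-f_\rho(x_i))v_{x_i}/(MN)$. So (18) holds for $W$ as well as for $Z$.

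If $V$ is either of these two variables, then $E\cosh(V/(2\mathcal B))\le\sum_{j\ge0}4^{-j}=4/3$. With $\ell=\log(6/\delta)>1$, Markov's inequality gives

$$\mathrm{Prob}[V>2\mathcal B\ell]\le\tfrac83e^{-\ell}<\delta/2.$$

Thus $Z,W\le2\mathcal B\ell$ with confidence at least $1-\delta$.

By (14) and (20),

$$\|g_\lambda(S)\Delta\|_\rho\le\|T^{1/2}S_\mu^{-1/2}\|\,\|S_\mu g_\lambda(S)\|\,\|S_\mu^{-1/2}T_\lambda^{1/2}\|\,\|T_\lambda^{-1/2}\Delta\|_K\lesssim(1+Z^2/\lambda)W.$$

Also $\|Rf_\rho\|_\rho\lesssim\lambda^r+Z$, by (22) and $\mu\le\kappa^2$. Inserting these bounds in (19) proves (12).

For $\lambda=N^{-1/(2r+\beta)}$, (23) gives $\mathcal B^2\lesssim\lambda^{2r}\le\lambda$. Hence $\mathcal A_{N,\lambda}\lesssim1$, and the stated rate follows. □

## 6. Proving the bounds for distributed algorithms

A subscript $j$ now indicates that an object of sections 4 and 5 is formed from the block $D_j$, and $E^*$ conditions on all $N$ inputs.

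**Proof of theorem 1.** By (2) and (19),

$$\overline f_{D,\lambda}-f_\rho=\sum_jw_j\,g_\lambda(L_{K,D_j})\Delta_j-\sum_jw_jR_jf_\rho .$$

Given the inputs, the terms of the first sum are independent and centered, and the second sum is fixed. By convexity of $\|\cdot\|_\rho^2$, proposition 2 and $w_j/|D_j|=1/N$,

$$\begin{aligned}E^*\|\overline f_{D,\lambda}-f_\rho\|_\rho^2&=\sum_jw_j^2E^*\|g_\lambda(L_{K,D_j})\Delta_j\|_\rho^2+\Big\|\sum_jw_jR_jf_\rho\Big\|_\rho^2\\&\lesssim\sum_jw_j\left\{\frac{\mu_j}\lambda\,\frac{\mathcal N(\lambda)}N+\lambda^{2r}+\mu_j^pZ_j^2\right\}.\end{aligned} \tag{24}$$

By (18), $EZ_j^6\le720\,\mathcal B_j^6$. Since $\mu_j\le\lambda+Z_j^2$, it follows that $E\mu_j^3\lesssim(\lambda+\mathcal B_j^2)^3=(\lambda\mathcal A_j)^3$. As $0\le p\le2$, Hölder's inequality gives

$$E\mu_j\lesssim\lambda\mathcal A_j,\qquad E[\mu_j^pZ_j^2]\le(E\mu_j^3)^{p/3}(EZ_j^6)^{1/3}\lesssim(\lambda\mathcal A_j)^p\mathcal B_j^2 .$$

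Taking expectations in (24) proves (7).

To deduce (8) and (9), note from (6) that

$$\mathcal A_j\ge1,\qquad\mathcal B_j^2\le\lambda\mathcal A_j,\qquad\frac{\mathcal N(\lambda)}N\le\frac{w_j\mathcal B_j^2}{4\kappa^2}.$$

So the first term in braces in (7) is $\lesssim\mathcal A_jw_j\mathcal B_j^2$. If $r\le3/2$, then $p+1=2r$ and the last term is at most $\mathcal A_j^{2r}\lambda^{2r}$, which gives (8). If $r>3/2$, the last term equals $\mathcal A_j^2\lambda^2\mathcal B_j^2$, which gives (9). □

**Proof of corollary 1.** Here $\lambda\le1$ and $1/N=\lambda^{2r+\beta}$, and (11) says that $m\le\lambda^{-p}$. Since $2r-p\ge1$,

$$\frac1{|D_j|}=\frac mN\le\lambda^{2r+\beta-p}\le\lambda .$$

By (23), $\mathcal B_j^2\lesssim\lambda^{2r-p}\le\lambda$, and so $\mathcal A_j\lesssim1$. Moreover $\mathcal N(\lambda)/N\le C_0\lambda^{2r}$. Each of the three terms in braces in (7) is therefore $\lesssim\lambda^{2r}=N^{-2r/(2r+\beta)}$. □
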